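# Adversarial Learning in Few Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary probing a spam filter can send many test messages at once, but must wait for the verdicts before using them. Lowd and Meek [7] showed that a sequential search with polynomially many queries evades any linear classifier on $n$ Boolean features with at most twice the minimum number of changes. We determine how much of this search has to be sequential. For every fixed $\epsilon>0$, polynomially many queries in $O(\sqrt{\log n/\log\log n})$ rounds suffice to come within a factor $1+\epsilon$ of the minimum, whatever the signs and magnitudes of the weights. This number of rounds is optimal up to a constant factor, even for a randomized adversary who knows the signs and would settle for a factor of $n^{0.99}$.

## 1 Introduction

> "In war, then, let your great object be victory, not lengthy campaigns."
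>
> – Sun Tzu, The Art of War [12]

An attack on a deployed classifier consumes both queries and time. A spammer with many accounts can buy queries cheaply, but a test that depends on an earlier verdict cannot be sent until that verdict arrives. A defender might therefore delay its verdicts, or retrain often, hoping that no attack has time to finish. The value of such a defense depends on how many rounds of feedback an attack needs.

Lowd and Meek [7] formalized query attacks as adversarial classifier reverse engineering (ACRE). Their main theorem (Theorem 4.4) is that Boolean linear classifiers are ACRE 2-learnable under uniform linear costs. Their algorithm lowers the cost one unit at a time and can take $\Omega(n)$ rounds. Later work has treated convex-inducing classifiers with continuous features [10], combinations of linear classifiers [11], and monotone models of low sensitivity [3]. Messana et al. [9] study maximization under a hidden knapsack constraint, where deterministic $(1-\epsilon)$-approximation takes $\Omega(n^{1/\epsilon})$ queries. These papers count queries rather than rounds.

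The closest results on rounds concern other tasks. Abasi, Abdi and Bshouty [1] learn halfspaces with weights in $\{0,\dots,t\}$ in two rounds, but use $n^{O(t)}$ queries. Karp, Upfal and Wigderson [6] find a maximal set of an independence system in $O(\sqrt n)$ randomized rounds. For a monotone classifier this gives an irredundant set of changes, which may be far larger than a minimum one.

We give matching bounds on the rounds needed for evasion. With polynomially many queries in $r$ rounds, for $r$ above an absolute constant, the adversary comes within a factor $1+\epsilon$ of the minimum cost whenever that cost is at most $(\log n)^{\Omega(r^2)}$ (Theorem 4.2). Conversely, every such adversary can be forced to change more than half of all features when $(\log n)^{O(r^2)}$ changes would do (Theorem 3.1). Thus the theorem of Lowd and Meek holds with $1+\epsilon$ in place of 2, and with an optimal number

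$$\Theta\left(\sqrt{\log n/\log\log n}\right)$$

of rounds (Corollary 4.3).

## 2 Problem Definition

We use the model of [7]. Instances lie in $\{0,1\}^n$ with $n\ge4$, and $\log$ has base 2. A *linear classifier* $c$ has real weights $\mathbf w$ and a threshold $T$. It labels $\mathbf x$ *positive* if $\mathbf w\cdot\mathbf x>T$, and *negative* otherwise.

A *uniform linear cost function* charges each instance its Hamming distance from a known ideal instance $\mathbf x^a$. The *minimal adversarial cost* (MAC) is the least cost of a negative instance. An *$\alpha$-IMAC* is a negative instance of cost at most $\alpha\cdot\mathrm{MAC}$.

The adversary is given a negative instance $\mathbf x^-$ and may query the label of any instance. The model also supplies a positive instance, which our algorithm ignores and our lower bound takes to be $\mathbf x^a$. A class is *ACRE $\alpha$-learnable* if an $\alpha$-IMAC can always be found with a number of queries polynomial in $n$ and the encoded size of $c$. Our query bounds will not depend on the encoded size.

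A *round* is a batch of queries chosen using only the answers from earlier rounds.

We identify an instance with the set $S$ of features on which it differs from $\mathbf x^a$, so that its cost is $|S|$. We write $S+i$ and $S-i$ for adding and removing a feature. The *gain* of feature $i$ is $g_i=w_i(2x_i^a-1)$, which may have either sign. Put $g(S)=\sum_{i\in S}g_i$ and $\tau=\mathbf w\cdot\mathbf x^a-T$. Then $S$ is a negative instance exactly when

$$g(S)\ge\tau,$$

and in that case we say that $S$ *evades*. The set corresponding to $\mathbf x^-$ is $S_0$.

A *witness* for $i$ is a set $E\not\ni i$ such that $E$ does not evade but $E+i$ does. This is the sign witness of [7], and it proves that $g_i>0$.

Finally, write $k=\mathrm{MAC}$. When $k\ge1$, fix a set $O$ of $k$ features with the largest gains. Let $u$ be a member of $O$ with the smallest gain, and let $\theta=g_u$. Since $O$ evades and $O-u$ does not, $\theta>0$.

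## 3 Hard Classifiers

We first build classifiers that reveal their useful features one layer per round. Hiding a random sequence of layers is a standard method for lower bounds on rounds [2, 6]. Here the hiding must be done by a single linear inequality.

Intuitively, the layers act as digits in base $R$. Layer $j$ has gain $R^{-j}$, so a query that omits $R^j$ of its features has no chance of evading. We make the next layer $R^j$ times rarer. A query that omits few enough features of layer $j$ then omits too few deeper features to produce a carry. The product of these rarities grows as $R^{\Theta(r^2)}$, which accounts for the square root in our bound.

Fix integers $r,q\ge1$, and put

$$R=\lceil\log q\rceil+16,\qquad m=R^{(r+1)(r+2)/2}.$$

Assume $n\ge64m$. Place each feature in $A_1$ independently with probability $8m/n$. For $j=1,\dots,r$, place each member of $A_j$ in $A_{j+1}$ independently with probability $R^{-j}$. Set $A_{r+2}=\emptyset$.

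*Layer $j$* is $A_j\setminus A_{j+1}$, and its features have gain $R^{-j}$. Features outside $A_1$ have gain 0. Let $S_0=[n]$ and $\tau=g([n])-1+R^{-(r+1)}$. Thus $S$ evades the classifier $c$ exactly when

$$g([n]\setminus S)<1.$$

Let $c_j$ be the classifier that applies this last test with the gains on $A_{j+1}$ replaced by zero. It depends only on layers $1,\dots,j$.

**Lemma 3.1.1.** *Let $1\le j\le r$. Condition on layers $1,\dots,j-1$ and fix a query $S$. Then $c$ and $c_j$ disagree on $S$ with probability at most $2^{-R}$.*

*Proof.* Condition also on $A_j$, and let $D=[n]\setminus S$. A disagreement means that $g(D\setminus A_{j+1})<1\le g(D)$. Hence $D$ has fewer than $R^j$ features of layer $j$. Since $g(D\setminus A_{j+1})$ is a multiple of $R^{-j}$, we also have $g(D\cap A_{j+1})\ge R^{-j}$, and so $|D\cap A_{j+1}|\ge R$.

Consider the first $2R^j$ members of $D\cap A_j$, or all of them if there are fewer. By these two observations, at least $R$ of them lie in $A_{j+1}$. The probability of this is at most

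$$\binom{2R^j}{R}R^{-jR}\le(2e/R)^R\le2^{-R}.\qquad\square$$

**Theorem 3.1.** *Let $n\ge64m$. For every randomized adversary using at most $r$ rounds and $q$ queries, there is a linear classifier with non-negative gains and $1\le\mathrm{MAC}\le16m$ on which the adversary outputs a negative instance of cost at most $n/2$ with probability less than $1/100$.*

*Proof.* By averaging, it suffices to bound the success probability of a deterministic adversary on a random classifier. We may assume that it respects its limits on every sequence of answers.

Simulate the adversary, answering round $j$ with $c_j$. The simulated queries of round $j$ depend only on layers $1,\dots,j-1$. By Lemma 3.1.1, the expected number of wrong answers is at most $q2^{-R}\le2^{-16}$. So the simulated and real runs coincide except with probability $2^{-16}$.

Condition on layers $1,\dots,r$, which determine the simulated output $S$. The features outside these layers belong to $A_{r+1}$ independently, each with probability at least

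$$(8m/n)R^{-r(r+1)/2}=8R^{r+1}/n.$$

Suppose that these layers hold at most $n/4$ features and that $|S|\le n/2$. Then $S$ omits at least $n/4$ of the other features, so $|A_{r+1}\setminus S|$ is binomial with mean at least $2R^{r+1}$. For $S$ to evade, this count must be below $R^{r+1}$. By the Chernoff bound, that has probability at most $\exp(-R^{r+1}/4)\le e^{-64}$.

Call the classifier *valid* if $|A_1|\le16m$ and $|A_{r+1}|\ge R^{r+1}$. These sizes are binomial with means $8m$ and $8R^{r+1}$, so by the Chernoff bound validity has probability at least $1/2$. In a valid classifier, $A_1$ evades and $\emptyset$ does not, so $1\le\mathrm{MAC}\le16m$. Also $|A_1|\le n/4$. The success probability conditional on validity is therefore at most $2(2^{-16}+e^{-64})<1/100$. □

After scaling, these classifiers have integer weights of magnitude at most $n$, so their encoded size is $O(n\log n)$.

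## 4 Attacks in Few Rounds

We now match this bound. The main task is to find witnesses for all features of $O$. Applying that procedure in two stages isolates the features of very large gain, and three further rounds complete the attack.

### 4.1 Sign Witnesses

Deciding whether a given feature has a sign witness is NP-complete [7, Theorem 4.3]. For the features of $O$, however, witnesses can be found quickly. Throughout this subsection, $k\ge1$, $S_0$ evades, and there are at most $n$ features.

The procedure FindWitnesses (Algorithm 1) keeps the set $V$ of features with a known witness, and experiments with $U=S_0\setminus V$. A *trial* picks a size uniformly from $\{0,\dots,|U|\}$, and then a uniform subset $Y\subseteq U$ of that size. List $Y$ and $U\setminus Y$ in index order. The *probes* of the trial are the sets $S_0\setminus D$, where $D$ is the union of a prefix of $Y$ and a prefix of $U\setminus Y$. Prefixes may be empty.

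We query every set within Hamming distance 2 of a probe, which takes $O(n^4)$ queries per trial. Small balls around chains of instances were also used in [1].

The parameters are integers $h\ge8$ and $L\ge1$, and a failure probability $\delta$. Put

$$\rho=h^L,\qquad\beta=h^{-2h(L+3)}(n+1)^{-5},\qquad J=\left\lceil\beta^{-1}\ln\frac{13L+6}{\delta}\right\rceil.$$

**Algorithm 1** FindWitnesses($S_0$)

```
V ← ∅
repeat 13L + 6 times                                     (one round each)
    U ← S₀ \ V
    run J independent trials on U
    V ← the features with a witness among the answers so far
end repeat
for all v ∈ V do                                         (one round in all)
    pick a witness E for v and query every set within distance 2 of E
end for
return the features that now have a witness, with one witness each
```

A trial *reaches* level $\lambda$ if toggling some feature $v$ with $|g_v|\le\lambda$ changes the label of one of its probes. The following lemma shows that every feature of gain at least $\lambda$ then enters $V$.

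**Lemma 4.1.1.** *Suppose that toggling $v$ changes the label of $F$. Then the labels within distance 2 of $F$ exhibit a witness for every $i$ with $g_i\ge|g_v|$.*

*Proof.* Of the two sets $F$ and $F\triangle\{v\}$, let $F_1$ be the one that evades and $F_0$ the other. Then $g(F_1)-g(F_0)=|g_v|>0$. If $i=v$, then $F_0$ is a witness. If $i$ is in neither set, then $F_0+i$ evades. If $i$ is in both, then $F_1-i$ does not evade. □

Call the search *finished* once $V$ contains a feature of gain at most $\theta$. This happens in particular when a trial reaches $\theta$, since $u$ then enters $V$. The remaining lemmas concern a round in which the search is unfinished.

Let $s=g(S_0)-\tau\ge0$. For $D\subseteq S_0$, the set $S_0\setminus D$ evades exactly when $g(D)\le s$. For $\lambda\ge\theta$, define

$$U_\lambda=\{i\in U:g_i\le\lambda\},\qquad H=U\setminus U_\theta,\qquad z(\lambda)=s+g(H\cap U_\lambda).$$

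Since the search is unfinished, $S_0\setminus U_\theta$ consists of features of gain above $\theta$. There are fewer than $k$ such features, so this set does not evade. Hence $g(U_\theta)>s$, and

$$|H|<k,\qquad g(U_\lambda)>z(\lambda)\ge s,\qquad d:=g(U)-s>g(H)\ge0.\tag{1}$$

We measure progress by two quantities, neither of which ever increases:

$$M=\max_{i\in U}g_i>0,\qquad W=s+g(H).$$

Intuitively, features of large gain mask the smaller ones, because they are the ones that change labels. We will show that the smaller features can be detected as soon as their total gain is a small fraction of the whole. Either this lets us remove all the large features, so that $M$ falls, or those we do remove carry nearly all of $W$. The fraction needed shrinks as $s/M$ grows, so the search accelerates.

Let $\nu$ be the distribution of $Y$. Let $\mu_p$ include each member of $U$ independently with probability $p$. Since $\mu_p$ gives equal probability to sets of equal size,

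$$\nu(Y)=\frac1{(|U|+1)\binom{|U|}{|Y|}}\ge\frac{\mu_p(Y)}{n+1}\qquad\text{for all }Y\text{ and }p.\tag{2}$$

For $Z\subseteq U$ with $g(Z)>0$, put

$$\gamma(Z)=\frac{M\,|U\setminus Z|}{g(Z)}.$$

**Lemma 4.1.2.** *If $g(Y)\ge M$, then the trial reaches $\max_{i\in Y}g_i$.*

*Proof.* Let $D$ be the longest prefix of $U\setminus Y$ with $g(D)\le s$. If $D=U\setminus Y$, then $g(D\cup Y)=g(U)>s$. Otherwise $g(D)>s-M$, and again $g(D\cup Y)>s$. Add the members of $Y$ to $D$ in order. At some step a feature of positive gain takes the total above $s$, which changes the label of a probe. □

**Lemma 4.1.3.** *Let $\lambda\ge\theta$.*

*(a) If $Z\subseteq U_\lambda$ and $g(Z)\ge4M$, then a trial reaches $\lambda$ with probability at least $16^{-\gamma(Z)}(n+1)^{-2}$.*

*(b) Suppose $\lambda\ge M/h$. Let $K=|U\setminus U_\lambda|$, and let $C\subseteq U\setminus U_\lambda$ have at least $2h$ members. Then a trial reaches $\max_{i\in C}g_i$ with probability at least $\frac14\left(\frac{|C|}{2hK}\right)^{2h}(n+1)^{-2}$.*

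*Proof.* We always have $g(Y)\le nM$. So under any distribution in which $g(Y)$ has mean at least $2M$, the event $g(Y)\ge M$ has probability at least $1/n$.

For (a), take $p=2M/g(Z)\le1/2$. Under $\mu_p$, the event $Y\subseteq Z$ has probability

$$(1-p)^{|U\setminus Z|}\ge4^{-p|U\setminus Z|}=16^{-\gamma(Z)}.$$

Conditional on it, $g(Y)$ has mean $2M$.

For (b), take $p=1/K$. Under $\mu_p$, the set $Y\setminus U_\lambda$ is a $2h$-element subset of $C$ with probability

$$\binom{|C|}{2h}K^{-2h}(1-1/K)^{K-2h}\ge\frac14\left(\frac{|C|}{2hK}\right)^{2h}.$$

Conditional on this, $g(Y)$ has mean at least $2h\lambda+p\,g(U_\lambda)\ge2M$.

In both cases, Lemma 4.1.2 and (2) give the claim. □

The next lemma supplies the acceleration. When $s$ and $d$ are large, a trial need not avoid the large features. It is enough that they leave the small features balanced on the threshold. This removes the exponential dependence on $\gamma$.

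**Lemma 4.1.4.** *Let $Z\subseteq U$ satisfy $g(Z)>0$ and $|g_i|\le\lambda$ for all $i\in Z$. Suppose that $\gamma=\gamma(Z)\ge1$ and $\min(s,d)\ge8\gamma^2M$. Then a trial reaches $\lambda$ with probability at least $e^{-4}(n+1)^{-3}$.*

*Proof.* Let $B=U\setminus Z$ and $K=|B|\ge1$. For $A\subseteq B$, put $p_A=(s-g(A))/g(Z)$. Call $A$ *balanced* if

$$0<p_A<1\qquad\text{and}\qquad(p_AK-|A|)^2\le4Kp_A(1-p_A).$$

First we show that every ordering of $B$ has a balanced prefix. Let $B_x$ be the prefix of length $x$, and put $\phi(x)=g(B_x)+x\,g(Z)/K$. Then $\phi(0)=0$ and $\phi(K)=s+d$. Each step increases $\phi$ by at most $M+M/\gamma\le2M$. Choose $x$ with $\phi(x)\le s<\phi(x+1)$, and write $p=p_{B_x}$. The bound on the steps gives

$$x>\frac{s}{2M}-1\ge2\gamma^2,\qquad K-x\ge\frac{d}{2M}\ge4\gamma^2,$$

$$0\le pK-x=\frac{\gamma\,(s-\phi(x))}{M}<2\gamma.$$

So $pK$ and $(1-p)K$ are both at least $2\gamma^2$. Therefore $0<p<1$ and $Kp(1-p)\ge\gamma^2$, and $B_x$ is balanced.

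Averaging over orderings, as in Lubell's argument [8], gives

$$\sum_{A\text{ balanced}}\binom K{|A|}^{-1}\ge1.$$

We combine this with the standard estimate

$$\binom Kx p^x(1-p)^{K-x}\ge\frac{e^{-K\,\mathrm{KL}(x/K\,\|\,p)}}{K+1}\ge\frac1{K+1}\exp\left(-\frac{(x-pK)^2}{Kp(1-p)}\right),$$

where KL is binary relative entropy in nats. The first inequality holds because $x$ is a mode of the binomial distribution with parameter $x/K$, and the second follows from $\ln y\le y-1$. We obtain

$$\sum_{A\text{ balanced}}p_A^{|A|}(1-p_A)^{K-|A|}\ge\frac{e^{-4}}{n+1}.\tag{3}$$

Now fix a balanced $A$, and let $p=p_A$. Choose $Z'\subseteq Z$ using independent Bernoulli($p$) indicators $\xi_i$. By the definition of $p_A$,

$$X:=\sum_{i\in Z}g_i(\xi_i-p)=g(A\cup Z')-s.$$

So the indicator $f$ of the event $X>0$ is the label of $S_0\setminus(A\cup Z')$. Let $I_i$ be the probability that toggling $\xi_i$ changes $f$. We bound these probabilities by correlating $f$ with its own linear form, in the manner of Gotsman and Linial [5]. Since $f$ is monotone in $\xi_i$ in the direction of the sign of $g_i$, and $\mathbb EX=0$,

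$$p(1-p)\sum_{i\in Z}|g_i|I_i=\mathbb E[Xf]=\tfrac12\mathbb E|X|\ge p(1-p)\max_{i\in Z}|g_i|.$$

The last step is Jensen's inequality, conditioning on a single $\xi_i$. The maximum is positive because $g(Z)>0$. Hence $\sum_iI_i\ge1$, and some $I_i$ is at least $1/n$.

The set $S_0\setminus Y$ is a probe. So with probability at least $1/n$ over $Z'$, the trial $Y=A\cup Z'$ reaches $\lambda$. Apply (2) with $p=p_A$ to these sets $Y$, sum over balanced $A$, and use (3). □

To put these lemmas together, we assign each round at most one *target* level, which a single trial reaches with probability at least $\beta$. The target may depend on the gains and on earlier rounds, and is used only in the analysis. A round *succeeds* if it has no target or if some trial reaches its target.

**Lemma 4.1.5.** *Targets can be chosen so that the following hold when the rounds involved succeed.*

1. *After the first three rounds, the search is finished or $s\ge4M$.*
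2. *If $s\ge4M$, then within two rounds the search finishes, or $M$ falls by a factor of at least $h$, or $W$ falls by a factor of at least $\rho$.*
3. *If $s\ge8\rho^5M$, then in one round the search finishes, or one of $M$ and $W$ falls by a factor of at least $\rho$.*
4. *If $s\ge\max(4,k)M$, then the search finishes in one round.*

*Proof.* In each part we may assume that the search does not finish early.

*Part 1.* The set $S_0$ is always a probe, so the first round finds a witness for every $i\in S_0$ with $g_i>s$. Afterwards $M\le s$. Put $\lambda=\max(\theta,s/4)$. Note that any fixed $Y$ with $|Y|\le4$ or $|U\setminus Y|\le4$ has $\nu(Y)\ge(n+1)^{-5}\ge\beta$.

If $|U\setminus U_\lambda|>4$ in the second round, let $Y$ consist of four members of that set with the smallest gains. Then $g(Y)>s\ge M$, so Lemma 4.1.2 allows the target $\max_{i\in Y}g_i$. In either case, $|U\setminus U_\lambda|\le4$ after the second round.

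In the third round, $Y=U_\lambda$ has gain above $s\ge M$ by (1), which allows the target $\lambda$. Reaching it finishes the search or leaves $M<s/4$.

*Part 2.* Let $M$ and $W$ denote the values at the start, and put

$$\lambda=\max(\theta,M/h),\qquad K=|U\setminus U_\lambda|,\qquad b=\max\left(2h,\left\lceil\frac K{4h\rho}\right\rceil\right).$$

Since $K\lambda\le W$, we have $KM\le hW$.

If $K>b$, let $C$ consist of $b$ members of $U\setminus U_\lambda$ with the smallest gains, and take the target $\max_{i\in C}g_i$. By Lemma 4.1.3(b), a trial reaches it with probability at least $\frac14(8h^2\rho)^{-2h}(n+1)^{-2}\ge\beta$.

Use primes for values after this round. Whether or not $K>b$, we have $K'\le b$.

If $K'M\le h\,z'(\lambda)$, then (1) gives $\gamma(U'_\lambda)\le h$ in the next round. Lemma 4.1.3(a) then allows the target $\lambda$. Reaching it finishes the search or lowers $M$ by a factor of at least $h$.

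Otherwise $K'M>h\,z'(\lambda)\ge4hM$. Then $b\ge K'>4h$, which forces $b=\lceil K/(4h\rho)\rceil\le K/(2h\rho)$. Consequently

$$W'\le z'(\lambda)+K'M\le2K'M\le\frac{KM}{h\rho}\le\frac W\rho.$$

*Part 3.* Put $\lambda_0=\max(\theta,M/\rho)$. The function $z$ is a right-continuous, non-decreasing step function whose final value is $W$. Take as target the least $\lambda\ge\lambda_0$ with $z(\lambda)\ge W/\rho$.

Reaching $\lambda$ removes from $U$ all features of gain at least $\lambda$. If $\lambda=\lambda_0$, the search finishes or $M$ falls by a factor of at least $\rho$. If $\lambda>\lambda_0$, the new value of $W$ is at most the left limit of $z$ at $\lambda$, which is below $W/\rho$.

It remains to bound the probability of reaching $\lambda$. Let $B^+=U\setminus U_\lambda$, so that $\lambda|B^+|\le g(H)$.

If $d<8\rho^4M$, then (1) gives $|B^+|\le d/\lambda\le8\rho^5$. Hence $\gamma(U_\lambda)\le1$, and Lemma 4.1.3(a) applies.

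Suppose instead that $d\ge8\rho^4M$. Let $B^-=\{i\in U:g_i<-\lambda\}$ and $Z=U_\lambda\setminus B^-$. By (1), $g(Z)>s\ge4M$ and $g(Z)\ge W/\rho+\lambda|B^-|$. Thus

$$\lambda|U\setminus Z|\le W+\lambda|B^-|\le\rho\,g(Z),$$

and so $\gamma(Z)\le\rho M/\lambda\le\rho^2$. If $\gamma(Z)\le1$, Lemma 4.1.3(a) applies. Otherwise Lemma 4.1.4 applies, because $\min(s,d)\ge8\rho^4M$. In every case the probability is at least $\beta$.

*Part 4.* By (1), $\gamma(U_\theta)\le kM/s\le1$. Lemma 4.1.3(a) allows the target $\theta$. □

**Theorem 4.1.** *Algorithm 1 uses $13L+7$ rounds and returns only features of positive gain. If $1\le k\le h^{L^2}$, then with probability at least $1-\delta$ it returns every feature of gain at least $\theta$.*

*Proof.* Every returned feature has a witness, and hence positive gain. Given the past, each round of the main loop fails with probability at most $(1-\beta)^J\le\delta/(13L+6)$. Assume that none fails.

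Apply part 1 of Lemma 4.1.5. Then apply part 2 until $s\ge8\rho^5M$, then part 3 until $s\ge kM$, and finally part 4.

After part 1 we have $0<s\le W\le ks\le\rho^Ls$. So at most $L$ applications of parts 2 and 3 lower $W$ by a factor $\rho$. At most $5L+1$ applications of part 2 lower $M$ by a factor $h$, since $4h^{5L+1}\ge8\rho^5$. At most $L$ applications of part 3 lower $M$ by a factor $\rho$, since $\rho^L\ge k$. The search therefore finishes within

$$3+2L+2(5L+1)+L+1=13L+6$$

rounds. Now $V$ contains a feature $v$ with $0<g_v\le\theta$. By Lemma 4.1.1, the last round finds witnesses for all features of gain at least $\theta$, including those outside $S_0$. □

### 4.2 Low-Cost Instances

The set $P$ returned by FindWitnesses contains $O$, but may be much larger. FindBatchIMAC (Algorithm 2) reduces it in two steps.

First it guesses $u$, along with a feature $j$ of largest gain in $P\setminus O$, by trying all pairs in parallel. It runs FindWitnesses again with $u$ always changed and $j$ never changed. A witness from this run lets us compare every feature of $P$ with either $u$ or $j$. This yields a set $G\subseteq O$ that contains all features of gain at least $2\theta$.

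The remaining gains are small, so we can compare groups of

$$t=\lceil2+4/\epsilon\rceil$$

features accurately. For an ordering $\pi$ of $P\setminus G$, let $\mathrm{Near}(G,\pi)$ consist of all sets within distance $2t$ of the union of $G$ and a prefix of $\pi$. We query these sets, fit a linear classifier to the answers, and sort by the fitted gains. Fitting a surrogate to the answers is also the approach of [9]. For us any consistent fit will do, and linear programming finds one.

**Algorithm 2** FindBatchIMAC($S_0,\epsilon$)

```
P ← FindWitnesses(S₀)
for all distinct u, j ∈ P, in parallel, do
    P(u,j) ← FindWitnesses(P − u − j), run on the features P − u − j,
             with each query S answered by the label of S + u
end for

query ∅, all singletons, P, and all sets P(u,j) + u          (round A)
for all u, j and v ∈ P(u,j), in parallel, do
    E ← (the witness returned for v) + u
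    G ← {i ∈ E + v : E + v − i + j does not evade}
        ∪ {i ∈ P \ (E + v) : E − u + i evades}               (round A)
    query Near(G, index order)                               (round B)
    fit gains ĝ and a threshold consistent with these answers
    query Near(G, order of decreasing ĝ)                     (round C)
end for
return the smallest evading set that was queried
```

**Lemma 4.2.1.** *Let $0<\epsilon\le1$. Suppose that $G\subseteq O\subseteq P$, that all gains in $P$ are positive, and that all gains in $P\setminus G$ are below $2\theta$. Then round C queries an evading set of size at most $(1+\epsilon)k$.*

*Proof.* Every set between $O$ and $P$ evades. If $|P|\le k+\lfloor\epsilon k\rfloor$, then $P$ itself suffices. Otherwise let $S$ be the union of $G$ and a prefix of the fitted order, with $|S|=k+\lfloor\epsilon k\rfloor$. Put $A=O\setminus S$ and $B=S\setminus O$. Both lie in $P\setminus G$, and $|B|=|A|+\lfloor\epsilon k\rfloor$.

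If $|A|<t$, replace any $|A|$ members of $B$ in $S$ by $A$. The result contains $O$, has the same size as $S$, and is queried in round C.

So assume $|A|\ge t$. We claim that all $t$-element sets $X\subseteq A$ and $X'\subseteq B$ satisfy

$$g(X')>g(X)-2\theta.\tag{4}$$

Suppose not. Starting from $G$, add the members of $P\setminus(G\cup X\cup X')$ in index order. Let $F$ be the first set in this chain for which $F\cup X$ evades. It exists because $P\setminus X'$ contains $O$.

If $F=G$, then $g(F\cup X)\le g(O)<\tau+\theta$, since $O-u$ does not evade. Otherwise the last feature added has gain below $2\theta$, so $g(F\cup X)<\tau+2\theta$. In both cases the failure of (4) implies that $F\cup X'$ does not evade.

Both $F\cup X$ and $F\cup X'$ were queried in round B, so $\hat g(X)>\hat g(X')$. But every member of $X'$ precedes every member of $X$ in the fitted order. This contradiction proves (4).

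Since $g(X)\ge t\theta$, (4) gives $g(X')\ge(1-2/t)g(X)$. Averaging over $X$ and $X'$ yields $g(B)/|B|\ge(1-2/t)g(A)/|A|$. Also $k\ge|A|\ge t\ge1/\epsilon$, so $\lfloor\epsilon k\rfloor\ge\epsilon k/2$ and $|B|/|A|\ge1+\epsilon/2$. Therefore

$$g(B)\ge(1+\epsilon/2)(1-2/t)\,g(A)\ge g(A).$$

Thus $g(S)\ge g(O)$, and $S$ evades. □

**Theorem 4.2.** *Let $0<\epsilon\le1$, let $q\ge n$, and let $L\ge1$ be an integer. There is a deterministic adversary that uses at most $26L+17$ rounds and $q\cdot n^{O(1/\epsilon)}$ queries, and that finds a $(1+\epsilon)$-IMAC for every Boolean linear classifier and uniform linear cost function with*

$$\mathrm{MAC}\le(\log q)^{L^2/4}.$$

*Proof.* Run Algorithm 2 with $h=\max(8,\lceil(\log q)^{1/4}\rceil)$ and $\delta=2^{-(n+2)^2}$. Then $k\le h^{L^2}$. If $L$ exceeds $\lceil\sqrt{\log n/\log h}\,\rceil$, lower it to that value. The inequality $k\le h^{L^2}$ still holds, because $k\le n$.

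The algorithm uses $2(13L+7)+3$ rounds. The calls to Algorithm 1 make $n^{O(1)}h^{2h(L+3)}$ queries. Here

$$2h(L+3)\log h\le2h\left(\sqrt{\log q\,\log h}+4\log h\right)=o(\log q),$$

so $h^{2h(L+3)}=O(q)$. Rounds A, B and C make $n^{O(t)}$ queries.

We turn to correctness. If $k\le1$, round A finds an optimal set, so let $k\ge2$. By Theorem 4.1, $P\supseteq O$ except with probability $\delta$. If $P=O$, we are done. Otherwise consider the branch in which $u$ is as in Section 2 and $j$ has the largest gain in $P\setminus O$.

In this branch the starting set evades, because $P-j$ contains $O$ and has only positive gains. The restricted problem has minimum cost $k-1$, and $O-u$ consists of $k-1$ of its features with the largest gains. By Theorem 4.1 again, $P(u,j)\supseteq O-u$ except with probability $\delta$. If equality holds, round A queries $O$. Otherwise choose $v\in P(u,j)\setminus O$. The corresponding set $E$ is a witness for $v$, with

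$$u\in E,\qquad j\notin E+v,\qquad0<g_v\le g_j\le\theta.$$

We check that the resulting $G$ satisfies the conditions of Lemma 4.2.1.

- Let $i\in E+v$. If $i\in G$, then $g_i>g_j$, so $i\in O$. If $g_i\ge2\theta$, then $g(E+v-i+j)\le g(E)<\tau$, so $i\in G$.
- Let $i\in P\setminus(E+v)$. If $i\in G$, then $g_i>g_u$, so $i\in O$. If $g_i\ge2\theta$, then $g(E-u+i)\ge g(E+v)\ge\tau$, so $i\in G$.

Hence Algorithm 2 returns a $(1+\epsilon)$-IMAC with probability at least $1-2\delta$.

Finally we remove the randomness by the usual union bound. For fixed coins, the run and its success depend only on $S_0$ and on which sets evade. There are at most $2\sum_{i\le n}\binom{2^n-1}{i}\le2^{n^2+1}$ linear threshold functions on $\{0,1\}^n$ [4], and $2^n$ choices of $S_0$. Since $2\delta\cdot2^{n^2+n+1}<1$, some choice of coins works for all inputs satisfying the hypothesis. □

The randomized algorithm runs in time polynomial in its query bound. Fixing the coins preserves the numbers of queries and rounds, but we do not give an efficient way to find good coins.

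**Corollary 4.3.** *Fix $\epsilon,\eta\in(0,1]$.*

*(a) Boolean linear classifiers are ACRE $(1+\epsilon)$-learnable under uniform linear cost functions in*

$$O\left(1+\sqrt{\frac{\log(1+\mathrm{MAC})}{\log\log n}}\right)$$

*rounds, without prior knowledge of the MAC. This is always $O(\sqrt{\log n/\log\log n})$, and the constants do not depend on $\epsilon$.*

*(b) Any adversary that makes polynomially many queries and finds an $n^{1-\eta}$-IMAC with probability at least $1/100$ needs $\Omega(\sqrt{\log n/\log\log n})$ rounds.*

*Proof.* For (a), apply Theorem 4.2 with $q=n$ and $L=1,2,4,\dots$. Every run returns an evading set, since $S_0$ is queried. Stop when this set has size at most $(\log n)^{L^2/4}$. The hypothesis of the theorem then holds, so the set is a $(1+\epsilon)$-IMAC. We stop at the latest when $(\log n)^{L^2/4}\ge2k$, and the total number of rounds is at most a constant times the last $L$.

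For (b), apply Theorem 3.1 with $q=n^{O(1)}$, so that $R=O(\log n)$. If $m\le n^\eta/64$, then $n\ge64m$, and any $n^{1-\eta}$-IMAC of the hard classifier costs at most $n/4$. This contradicts the theorem. Hence $\frac12(r+1)(r+2)\log R>\eta\log n-6$, which gives the bound. □

## 5 Conclusion and Future Work

Against a Boolean linear classifier under uniform costs, polynomially many queries in $\Theta(\sqrt{\log n/\log\log n})$ rounds are necessary and sufficient for evasion at every ratio from $1+\epsilon$ to $n^{0.99}$. No constant number of rounds is enough in general, and a nearly optimal attack takes only a constant factor more rounds than a very poor one. When polylogarithmically many changes suffice to evade, a constant number of rounds is enough, so delaying verdicts offers little protection against an adversary with ample queries.

Our query bound is a polynomial of high degree, and we have not tested the algorithm on real filters. How many rounds are needed with nearly linearly many queries? What is the leading constant in the number of rounds, and can the trials be derandomized efficiently? Our proof also uses the fact that an optimal attack changes the features of largest gain. This fails when features have different costs, and we leave the round complexity of that case open.
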